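# The Limit of Automatic Posterior Transformation over Rounds: Cauchy–Schwarz Stationarity and Overconfidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic posterior transformation (APT) fits a posterior in rounds, using each estimate as the next proposal. We study the sequence of rounds when simulations are pooled and the density family need not contain the posterior. We assume bounded density ratios, quadratic growth of the loss, and a training error at the observation that vanishes at a mild rate. Quadratic growth holds for every bounded exponential family with a compact convex natural parameter set. Although each round minimizes a Kullback–Leibler divergence, we prove that the estimates approach a connected set of stationary points of the Cauchy–Schwarz divergence. No contraction condition is needed. This change of objective can be harmful. Take a Gaussian estimator, a wide uniform prior, and the Student posterior of a linear regression with $d$ coefficients and $\nu\gg d$ degrees of freedom. The target of the first round is asymptotically exact, but the limit of the rounds has nominal coverage if and only if $\nu\gg d^{3/2}$. For $d\ll\nu\ll d^{3/2}$ the coverage tends to zero, and the same happens for exactly trained atomic APT with any number of atoms.

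## 1 Introduction

Many scientific models can be simulated but have no tractable likelihood. Neural posterior estimation (NPE) fits a conditional density $q_{F(x,\phi)}(\theta)$ to simulated pairs $(\theta,x)$, where a network $F$ selects a member of a density family for each $x$. When only one observation $x_o$ matters, sequential methods draw new parameters from the current estimate at $x_o$ [2, 3, 4]. Among them, APT [2] corrects for the proposal through a normalizing constant in the loss.

Greenberg et al. [2] showed that the APT loss is minimized by the posterior if the family contains it. Yang, Xiong and He [1] treated the loss as a nested expectation, constructed multilevel Monte Carlo (MLMC) gradient estimators, and analyzed stochastic gradient descent for a fixed proposal. Frazier et al. [5] proved statistical guarantees for one-round methods. They noted that these extend to sequential methods provided the later rounds improve the approximation. Experiments have revealed overconfidence [6] and leakage outside the prior support [7].

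These results leave open whether the rounds converge, and to what. If the posterior lies outside the family, the minimizer of the loss depends on the proposal, which depends on the earlier minimizers. This is repeated retraining in the sense of performative prediction. The general convergence theorems in [8, 9] require weak feedback, while [10] removes that requirement for a random mixture of the iterates.

We answer both questions for the pooled scheme of [1, Algorithm 1], assuming bounded density ratios and quadratic growth. If the training errors at $x_o$ satisfy $e_r\to0$ and $\sum_r e_r/r<\infty$, the iterates themselves approach the stationary points of the Cauchy–Schwarz divergence, whatever the strength of the feedback (Theorem 3.1). Tempered proposals lead to the $\gamma$-divergences instead. Under smoothness and entropy conditions, the condition on $e_r$ holds almost surely for a locally constant network with a fixed number of simulations per round (Theorem 3.2).

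We then locate the limit for Gaussian estimators under wide uniform priors. For a Student posterior we obtain the exact asymptotic coverage. For a two-component mixture, the first round has an exponentially small error in the dimension, and the limit has exponentially small coverage (Theorem 4.2). Atomic proposals do not repair the Student example (Theorem 4.3). Thus the proviso in [5] can fail even with unlimited simulations and exact optimization.

The divergences that appear come from robust statistics. Windham [11] reweighted data by a power of the fitted density. The density power divergence is due to Basu et al. [12], its logarithmic version was related to Windham's estimator in [13], and a descent algorithm was given in [14]. Our fixed-point identity (Lemma 2.4) is their estimating equation, recognized inside APT. The unnormalized loss in our proof is the local likelihood of [15]. To our knowledge, the connection with APT, the convergence of the pooled rounds, and the coverage results are new.

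Section 2 defines the iteration and describes its fixed points. Section 3 proves convergence, Section 4 studies the accuracy of the limit, and Section 5 discusses limitations. The more technical proofs are in the appendices.

## 2 Sequential APT

### 2.1 Problem formulation

Let $p$ be the prior and $\pi=p(\cdot\mid x_o)$ the posterior. Write
$$\langle f,h\rangle=\int f h\,p\,d\theta,\qquad \|f\|^2=\langle f,f\rangle,\qquad \ell=\pi/p .$$
We represent a density $q$ in the family by $g=q/p$, after restricting $q$ to the prior support and renormalizing. This changes neither the APT loss nor the proposal obtained by rejecting draws outside the support. Let $\mathcal G$ be the set of these ratios, so that $\langle g,1\rangle=1$ on $\mathcal G$. We do not assume $\ell\in\mathcal G$.

For a proposal $\tilde p=wp$, the nested APT loss of [1], conditioned on $x=x_o$, is
$$L(g;w)=-\frac{\langle w\ell,\log g\rangle}{\langle w,\ell\rangle}+\log\langle w,g\rangle . \tag{2.1}$$
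It is unchanged when $g$ is multiplied by a positive constant. For $w=1$ it equals the Kullback–Leibler (KL) divergence $\mathrm{KL}(\pi\|q)$ up to an additive constant.

Fix $\beta\in(0,1]$ and let
$$S(g)=g^\beta/\langle g^\beta,1\rangle .$$
An estimate $g$ generates the proposal $S(g)p$. Standard APT has $\beta=1$, and $\beta<1$ gives tempered proposals.

The first round samples from the prior. All rounds contribute equally many simulations to one pool, from which both outer and inner samples are drawn. If $\hat g_r\in\mathcal G$ is the estimate returned in round $r$, the pooled proposal and the training error at $x_o$ are
$$w_r=\frac1r\Big(1+\sum_{k=1}^{r-1}S(\hat g_k)\Big),\qquad e_r=L(\hat g_r;w_r)-\min_{g\in\mathcal G}L(g;w_r). \tag{2.2}$$
The number $e_r$ collects the errors due to finite simulation, inner sampling, optimization and the network $F$. It does not include the distance from $\ell$ to $\mathcal G$.

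**Assumption 2.1.** The set $\mathcal G$ is compact in $L^2(p)$. For some $B\ge1$, we have $\ell\le B$ and $B^{-1}\le g\le B$ for all $g\in\mathcal G$.

All the $S(g)$ and $w_r$ then lie in the convex set $\mathcal W=\{w: B^{-2}\le w\le B^2,\ \langle w,1\rangle=1\}$.

**Assumption 2.2.** There is $\mu>0$ such that for every $w\in\mathcal W$, some $g_w\in\mathcal G$ satisfies
$$L(g;w)-L(g_w;w)\ge\mu\|g-g_w\|^2\qquad(g\in\mathcal G).$$

Like the Polyak–Łojasiewicz condition used in [1], this concerns one round at a time. The constant $\mu$ may be arbitrarily small.

**Lemma 2.3.** *Under Assumption 2.1, each of the following implies Assumption 2.2.*

*(a) For all $g,g'\in\mathcal G$ and $t\in[0,1]$, the normalization of $g^{1-t}g'^{\,t}$ lies in $\mathcal G$.*

*(b) $\mathcal G$ is convex and $\ell\ge B^{-1}$.*

*(c) $\mathcal G=\{g_\xi\}$ is indexed by a compact convex subset of a Euclidean space, $\xi\mapsto\log g_\xi$ is $C^2$ into $L^\infty$, $\|g_\xi-g_{\xi'}\|\ge c|\xi-\xi'|$ for some $c>0$, and $\min_{\mathcal G}\|g-\ell\|$ is below a positive constant depending only on the family and $B$.*

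The proof is in Appendix A. Case (a) covers exponential families with convex natural parameter sets, and (b) covers mixtures of fixed components. Neither limits the approximation error. Case (c) covers smooth identifiable nonlinear families that approximate the posterior well.

### 2.2 Fixed points

Define the gap
$$\Gamma(g)=L(g;S(g))-\min_{g'\in\mathcal G}L(g';S(g)),$$
and call $g$ a *fixed point* if $\Gamma(g)=0$. Such an estimate is optimal under its own proposal. The $\gamma$-divergence of order $\beta$ [13, 14], taken relative to the prior, is
$$D_\beta(g)=\frac{\log\langle g^{1+\beta},1\rangle}{1+\beta}-\frac{\log\langle g^\beta,\ell\rangle}{\beta}+\frac{\log\langle\ell^{1+\beta},1\rangle}{\beta(1+\beta)} .$$
For standard APT it is the Cauchy–Schwarz divergence
$$D_1(g)=\log\frac{\|g\|\,\|\ell\|}{\langle g,\ell\rangle}.$$

**Lemma 2.4.** *Under Assumption 2.1, let $(g_t)_{t\ge0}$ be a curve in $\mathcal G$ with $g_0=g$ and $\log g_t$ differentiable in $L^\infty$ at $0$. Then*
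$$\frac{d}{dt}L(g_t;S(g))\Big|_{t=0}=\frac{d}{dt}D_\beta(g_t)\Big|_{t=0}.$$
*Hence every fixed point is stationary for $D_\beta$ on $\mathcal G$, in the sense that all these derivatives are nonnegative. The converse holds in case (a) of Lemma 2.3.*

*Proof.* If $s$ is the derivative of $\log g_t$, both sides equal
$$\frac{\langle g^{1+\beta},s\rangle}{\langle g^{1+\beta},1\rangle}-\frac{\langle g^\beta\ell,s\rangle}{\langle g^\beta,\ell\rangle}.$$
For the converse, $L(\cdot\,;w)$ is convex in $\log g$. ∎

Some condition like Assumption 2.2 is needed. Take three equally likely parameter values, $\ell=1$, $\beta=1$, and the two ratios $g\propto(2,1,1)$ and $g'\propto(1,2,1)$. Then
$$L(g;S(g))=\log\tfrac32-\tfrac12\log2>\log\tfrac54-\tfrac14\log2=L(g';S(g)).$$
By symmetry, this family has no fixed point.

## 3 Convergence results over rounds

### 3.1 Arbitrary training errors

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold. Let $(\hat g_r)$ be any sequence in $\mathcal G$, with $w_r$ and $e_r$ defined by (2.2).*

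*(i) There is $C=C(B,\mu,\beta)$ such that for every $R$,*
$$\sum_{r=1}^R\frac{\Gamma(\hat g_r)}{r}\le C\Big(1+\sum_{r=1}^R\frac{e_r}{r}\Big).$$

*(ii) Suppose $e_r\to0$ and $\sum_r e_r/r<\infty$. Then $\|w_r-S(\hat g_r)\|\to0$ and $D_\beta(\hat g_r)$ converges. The limit points of $(\hat g_r)$ form a nonempty connected set of fixed points, and hence of stationary points of $D_\beta$. In particular, $(\hat g_r)$ converges if the fixed points are isolated.*

*(iii) Suppose $e_r=O(r^{-a})$ for some $a>0$. Let $\mathcal G=\{g_\xi\}$ be indexed by a compact Euclidean set, with $\|g_\xi-g_{\xi'}\|\ge c|\xi-\xi'|$ for some $c>0$ and $\xi\mapsto\log g_\xi\in L^\infty$ real analytic on the interior. If one limit point has an interior parameter, then $(\hat g_r)$ converges.*

The proof replaces $L$ by an equivalent loss that is linear in the proposal. Adding one round to the pool then moves the minimizer in a direction that lowers the loss of that round. To first order, this loss agrees with a single energy that does not depend on the round.

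*Proof.* Positive constants $c,C$ depend only on $B,\mu,\beta$ and may change between occurrences.

**Step 1: a loss linear in the proposal.** For positive $v$, put
$$P(v;w)=\langle w,\,v-\ell\log v\rangle,\qquad t(g,w)=\frac{\langle w,\ell\rangle}{\langle w,g\rangle}\in[B^{-4},B^4].$$
With $\psi(u)=u-1-\log u$, substitution gives, for every $t>0$,
$$P(tg;w)=\langle w,\ell\rangle\Big[L(g;w)+\psi\Big(\frac{t}{t(g,w)}\Big)+1-\log\langle w,\ell\rangle\Big]. \tag{3.1}$$
So $v_w=t(g_w,w)g_w$ minimizes $P(\cdot\,;w)$ over all positive multiples of members of $\mathcal G$.

Let $\mathcal V=\{tg: g\in\mathcal G,\ B^{-4}\le t\le B^4\}$. Its members take values in $[B^{-5},B^5]$, so $S$, $\log$ and normalization are Lipschitz on $\mathcal V$ in $L^2(p)$. Also, $t(g,w)$ is Lipschitz in both arguments, and $\psi(u)\ge c(u-1)^2$ on $[B^{-8},B^8]$. For $v=tg\in\mathcal V$, Assumption 2.2 and (3.1) therefore give
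$$P(v;w)-P(v_w;w)\ge c\big(\|g-g_w\|^2+|t-t(g,w)|^2\big)\ge c\|v-v_w\|^2. \tag{3.2}$$

**Step 2: the energy.** Define
$$\mathcal E(v)=\frac{\langle v^{1+\beta},1\rangle}{1+\beta}-\frac{\langle v^\beta,\ell\rangle}{\beta}.$$
For $v,v'\in\mathcal V$, Taylor's theorem and $e^y\ge1+y$ give the pointwise bounds
$$\frac{v'^{\,1+\beta}-v^{1+\beta}}{1+\beta}\le v^\beta(v'-v)+C(v'-v)^2,\qquad \frac{v'^{\,\beta}-v^\beta}{\beta}\ge v^\beta\log\frac{v'}{v}.$$
Consequently,
$$\mathcal E(v')-\mathcal E(v)\le\langle v^\beta,1\rangle\big[P(v';S(v))-P(v;S(v))\big]+C\|v'-v\|^2. \tag{3.3}$$

**Step 3: descent.** Write $g_r=g_{w_r}$, $v_r=v_{w_r}$ and $\delta_r=\|v_{r+1}-v_r\|$. Assumption 2.2 gives $\|\hat g_r-g_r\|^2\le e_r/\mu$. Since $S(\hat g_r)=(r+1)w_{r+1}-rw_r$, linearity and (3.2) yield
$$
\begin{aligned}
P(v_{r+1};S(\hat g_r))-P(v_r;S(\hat g_r))
&=-(r+1)\big[P(v_r;w_{r+1})-P(v_{r+1};w_{r+1})\big]\\
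&\quad-r\big[P(v_{r+1};w_r)-P(v_r;w_r)\big]\\
&\le-cr\delta_r^2 .
\end{aligned}
$$
Replacing $S(\hat g_r)$ by $S(g_r)=S(v_r)$ changes the left side by at most $C\sqrt{e_r}\,\delta_r$. By (3.3),
$$\mathcal E(v_{r+1})-\mathcal E(v_r)\le-cr\delta_r^2+C\sqrt{e_r}\,\delta_r+C\delta_r^2.$$
For $r\ge r_0(B,\mu,\beta)$, Young's inequality turns this into
$$\mathcal E(v_{r+1})-\mathcal E(v_r)\le-cr\delta_r^2+Ce_r/r. \tag{3.4}$$
Both $\mathcal E(v_r)$ and $\delta_r$ are bounded. Summing, with $b_r=r\delta_r^2+e_r/r$, we obtain
$$\sum_{r\le R}b_r\le C\Big(1+\sum_{r\le R}\frac{e_r}{r}\Big). \tag{3.5}$$

**Step 4: the pool follows the current estimate.** Summation by parts gives
$$r\big(w_r-S(g_r)\big)=1-S(g_1)-\sum_{k=1}^{r-1}(k+1)\big[S(g_{k+1})-S(g_k)\big]+\sum_{k=1}^{r-1}\big[S(\hat g_k)-S(g_k)\big].$$
By the Cauchy–Schwarz inequality,
$$\|w_r-S(\hat g_r)\|^2\le Ce_r+\frac Cr\Big(1+\sum_{k<r}kb_k\Big). \tag{3.6}$$

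**Step 5: the gap.** Differentiating (2.1) along the segment from $w$ to $w'$ shows that, for $g,g'\in\mathcal G$ and $w,w'\in\mathcal W$,
$$|L(g;w)-L(g';w)-L(g;w')+L(g';w')|\le C\|g-g'\|\,\|w-w'\| .$$
Take $g=\hat g_r$, $w=S(\hat g_r)$, $g'=g_w$ and $w'=w_r$. Then $\mu\|g-g'\|^2\le\Gamma(\hat g_r)$, so
$$\Gamma(\hat g_r)\le e_r+C\sqrt{\Gamma(\hat g_r)}\,\|w_r-S(\hat g_r)\|.$$
Hence
$$\Gamma(\hat g_r)\le2e_r+C\|w_r-S(\hat g_r)\|^2. \tag{3.7}$$
Divide by $r$ and sum. Since $\sum_{r>k}r^{-2}\le1/k$, (3.5) and (3.6) prove (i).

**Step 6: limit points.** Under the hypotheses of (ii), $\sum_r b_r<\infty$. Kronecker's lemma makes the right side of (3.6) tend to zero, and (3.7) gives $\Gamma(\hat g_r)\to0$. As $\Gamma$ is continuous, all limit points are fixed points. Moreover,
$$\|\hat g_{r+1}-\hat g_r\|\le C\big(\delta_r+\sqrt{e_r}+\sqrt{e_{r+1}}\big)\to0.$$
A sequence in a compact metric space whose steps tend to zero has a connected limit set.

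By (3.4), $\mathcal E(v_r)+C\sum_{k\ge r}e_k/k$ is eventually nonincreasing, so $\mathcal E(v_r)$ converges. We also have $t(g_r,w_r)-t(g_r,S(g_r))\to0$, and direct calculation gives
$$\mathcal E\big(t(g,S(g))\,g\big)=-\frac{\langle\ell^{1+\beta},1\rangle}{\beta(1+\beta)}\,e^{-\beta(1+\beta)D_\beta(g)} .$$
Since $D_\beta$ is continuous on the compact set $\mathcal G$, both $D_\beta(g_r)$ and $D_\beta(\hat g_r)$ converge. This proves (ii). Part (iii) is proved in Appendix B. ∎

### 3.2 Finitely many simulations per round

We now verify the condition on $e_r$ for an explicit training procedure. Let $x\in\mathbb R^k$, and draw a fixed number $N$ of simulations in each round. In round $r$, let $U_r$ be the cube of volume $r^{-b}$ centered at $x_o$, and let $I_r=\{i\le rN: x_i\in U_r\}$.

Suppose the network is constant on $U_r$, with that value chosen freely of its values elsewhere. Its output at $x_o$ then minimizes
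$$\hat L_r(g)=\frac1{|I_r|}\sum_{i\in I_r}\big[-\log g(\theta_i)+\mathbb E\log\hat Z_i(g)\big].$$
The expectation is over inner samples drawn with replacement from the pool. We allow three choices of $\hat Z_i(g)$:

1. The mean of $g$ over the whole pool. This is the loss targeted by the unbiased MLMC estimators of [1], and we write $M_r=\infty$.
2. The mean over $M_r$ inner samples. This is the loss targeted by nested APT, and by truncated MLMC with $M_r$ samples at the top level.
3. The mean over $\theta_i$ and $M_r-1$ inner samples, which gives atomic APT.

Let $\hat g_r$ be a measurable choice with $\hat L_r(\hat g_r)\le\inf_{\mathcal G}\hat L_r+o_r$. If $I_r$ is empty, choose it arbitrarily.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. Suppose $p(x\mid\theta)$ is Lipschitz in $x$ near $x_o$, uniformly in $\theta$. Suppose also that, for some $A,\omega>0$, $\mathcal G$ has supremum-norm $\delta$-nets of size at most $\exp(A\delta^{-\omega})$ for $0<\delta\le1$. If $0<b<1/(2+\omega)$, then for some $a>0$, almost surely,*
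$$e_r\le o_r+C(B)/M_r+O(r^{-a}).$$
*Thus the conclusions of Theorem 3.1(ii) hold almost surely if $o_r+1/M_r=O((\log r)^{-2})$. If instead $M_r=M$ is fixed and $o_r\to0$, then almost surely*
$$\limsup_{R\to\infty}\frac1{\log R}\sum_{r\le R}\frac{\Gamma(\hat g_r)}r\le\frac{C(B,\mu,\beta)}M .$$

*Proof.* For a fixed bounded function $f$,
$$\sum_{i\le rN}f(\theta_i,x_i)-rN\iint f(\theta,x)\,w_r(\theta)p(\theta)p(x\mid\theta)\,dx\,d\theta$$
is a sum of bounded martingale differences. Put $\delta=r^{-1/(2+\omega)}$. Apply the Azuma–Hoeffding inequality to $g(\theta)$, $1_{U_r}(x)$ and $1_{U_r}(x)\log g(\theta)$, with $g$ in a $\delta$-net. Each average deviates by more than $u\delta$ with probability at most $2\exp(-cu^2\delta^{-\omega})$.

For a large constant $u$, the union bound over the net is summable in $r$. By the Borel–Cantelli lemma, all these deviations are almost surely $O(\delta)$, uniformly over $\mathcal G$.

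Next, uniformly in $\theta$,
$$r^b\,\mathbb P(x\in U_r\mid\theta)=p(x_o)\ell(\theta)+O(r^{-b/k}).$$
For the first choice of $\hat Z_i$, it follows that
$$\sup_{g\in\mathcal G}|\hat L_r(g)-L(g;w_r)|=O(r^b\delta+r^{-b/k}).$$
For the other two choices, let $Z$ be the mean of $g$ over the pool. Taylor's theorem on $[B^{-1},B]$ gives
$$|\mathbb E\log\hat Z_i-\log Z|\le C\big(|\mathbb E\hat Z_i-Z|+\mathbb E(\hat Z_i-Z)^2\big)\le C/M_r.$$
Finally, $e_r\le o_r+2\sup_g|\hat L_r(g)-L(g;w_r)|$, and Theorem 3.1 applies. ∎

## 4 Accuracy of the limit

In this section the prior is uniform on the ball $\{|\theta|\le\rho\}$ in $\mathbb R^d$. The posterior $\pi_\rho$ is the normalized restriction of a bounded Gaussian scale mixture
$$\pi_G=\int\mathcal N(0,sI)\,G(ds).$$
The family consists of the densities on the ball proportional to
$$\exp\big(h^\top\theta-\tfrac12\theta^\top\Lambda\theta\big),\qquad |h|\le K,\quad K^{-1}I\preceq\Lambda\preceq KI,$$
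where $K\ge5$ is fixed. Assumption 2.1 and case (a) of Lemma 2.3 hold, so Theorem 3.1 applies.

Fix $\alpha\in(0,1)$. The *coverage* $\operatorname{cov}(q)$ is the probability under $\pi_\rho$ of the highest-density region of $q$ with nominal level $1-\alpha$. We write $z_{1-\alpha}$ and $\chi^2_{d,1-\alpha}$ for normal and chi-squared quantiles, and $\Phi$ for the normal distribution function.

**Student posterior.** Let $1/s$ be Gamma distributed with shape and rate $\nu/2$. Then $\pi_G\propto(1+|\theta|^2/\nu)^{-(\nu+d)/2}$. In standardized coordinates, this is the flat-prior posterior of the coefficients in a linear regression with unknown noise variance. With $n$ observations and an inverse-gamma variance prior of shape $a_0$, we have $\nu=n-d+2a_0$.

**Two-component posterior.** Let $G=(1-\varepsilon)\delta_1+\varepsilon\delta_{1/4}$, where $\varepsilon=2e^{-3\beta d/16}$ and $d$ is large enough that $\varepsilon<1$.

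### 4.1 Exact normalizing constant

Define
$$\Psi(\sigma)=\int\frac{s-\sigma}{(\sigma+\beta s)^{d/2+1}}\,G(ds).$$

**Lemma 4.1.** *Suppose $\Psi(1/K)>0>\Psi(K)$. As $\rho\to\infty$, every accumulation point of the parameters of fixed points has the form $(h,\Lambda)=(0,I/\sigma)$ with $\Psi(\sigma)=0$.*

*Proof.* Let $T(\theta)=(\theta,-\theta\theta^\top/2)$, $\tilde q\propto q^{1+\beta}$ and $\tilde\pi\propto\pi_Gq^\beta$. A fixed point satisfies
$$(\mathbb E_{\tilde q}T-\mathbb E_{\tilde\pi}T)\cdot(h'-h,\Lambda'-\Lambda)\ge0 \tag{4.1}$$
for all admissible $(h',\Lambda')$. The family has uniform Gaussian tails. By dominated convergence, an accumulation point satisfies (4.1) with all densities taken on $\mathbb R^d$.

Then $\tilde q=\mathcal N(\Lambda^{-1}h,\Lambda^{-1}/(1+\beta))$. The law $\tilde\pi$ is a mixture of Gaussians with covariances $V_s=(s^{-1}I+\beta\Lambda)^{-1}$ and means $\beta V_sh$. Taking $(h',\Lambda')=(0,\Lambda)$ gives $h^\top\mathbb E_{\tilde\pi}\theta\ge h^\top\Lambda^{-1}h$. Since $\beta V_s\prec\Lambda^{-1}$, this forces $h=0$.

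The mixing law of $\tilde\pi$ is now $\tilde G(ds)\propto\det(I+\beta s\Lambda)^{-1/2}G(ds)$. The derivative of the loss in an eigenvalue $\lambda_i$ of $\Lambda$ has the sign of $j(\lambda_i)$, where
$$j(\lambda)=\int\frac{\lambda s-1}{1+\beta\lambda s}\,\tilde G(ds)$$
is strictly increasing. If $\lambda_i<\lambda_k$, we may raise $\lambda_i$ or lower $\lambda_k$. Then (4.1) gives $j(\lambda_i)\ge0\ge j(\lambda_k)$, a contradiction. Hence $\Lambda=I/\sigma$, and $j(1/\sigma)$ has the sign of $\Psi(\sigma)$.

Finally, (4.1) requires $\Psi(\sigma)\ge0$ if $\sigma>1/K$, and $\Psi(\sigma)\le0$ if $\sigma<K$. The hypothesis excludes both endpoints, so $\Psi(\sigma)=0$. ∎

Let $q_1$ minimize $\mathrm{KL}(\pi_\rho\|q)$ over the family. It is the target of the first round, and of NPE with unlimited simulations. For each $\rho$, let $q_\infty$ be any fixed point. This includes every limit point of every run covered by Theorem 3.1(ii).

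**Theorem 4.2.** *(a) For the Student posterior with $\nu\ge\max(d,4)$,*
$$\limsup_{\rho\to\infty}\mathrm{KL}(\pi_\rho\|q_1)\le\frac d{\nu-2}.$$
*As $\rho\to\infty$, $q_\infty$ tends to $\mathcal N(0,\sigma I)$, where*
$$\nu+\frac{\beta d-2}{1+\beta}\le\frac\nu\sigma\le\nu+\frac{\beta d}{1+\beta}. \tag{4.2}$$
*Let $\nu$ and $\beta$ depend on $d$, with $\nu/d\to\infty$ and $\beta d^{3/2}/((1+\beta)\nu)\to\zeta\in[0,\infty]$. Then*
$$\lim_{d\to\infty}\lim_{\rho\to\infty}\operatorname{cov}(q_\infty)=\Phi\big(z_{1-\alpha}-\zeta/\sqrt2\big). \tag{4.3}$$

*(b) For the two-component posterior,*
$$\limsup_{\rho\to\infty}\mathrm{KL}(\pi_\rho\|q_1)\le\frac{\varepsilon d}3,\qquad \limsup_{\rho\to\infty}\operatorname{cov}(q_\infty)\le\varepsilon+\mathbb P\big(\chi^2_d\le\tfrac12\chi^2_{d,1-\alpha}\big).$$
*For fixed $\beta$, both bounds are exponentially small in $d$.*

*Proof.* For $u\in[1/K,K]$, compare $q_1$ with the restriction of $\mathcal N(0,uI)$. Dominated convergence and convexity of KL give
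$$\limsup_{\rho\to\infty}\mathrm{KL}(\pi_\rho\|q_1)\le\frac d2\,\mathbb E_G\Big[\frac su-1-\log\frac su\Big].$$
In (a), take $u=\mathbb Es=\nu/(\nu-2)$ and use $-\mathbb E\log s\le\log\mathbb E(1/s)=0$. In (b), take $u=1$. This proves both KL bounds.

(a) Substitute $y=\sigma/s$. Then $\Psi(\sigma)$ has the sign of $1-\mathbb EY$, where $Y$ has density
$$f_\sigma(y)\propto y^{(\nu+d)/2-1}(y+\beta)^{-d/2-1}e^{-\nu y/(2\sigma)},\qquad y>0.$$
This is an exponential family. Its mean increases strictly from $0$ to $\infty$ with $\sigma$; the upper limit holds because the base measure has infinite mass at infinity. So $\Psi$ has exactly one root, and is positive to its left and negative to its right.

At the root, $\mathbb EY=1$. The derivatives of $yf_\sigma(y)$ and $y(y+\beta)f_\sigma(y)$ integrate to zero, which gives
$$\frac\nu\sigma=\nu+d-(d+2)\,\mathbb E\frac Y{Y+\beta},\qquad \frac\nu\sigma\big(\mathbb EY^2+\beta\big)=(\nu+d)(1+\beta)-d .$$
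By Jensen's inequality, $\mathbb E[Y/(Y+\beta)]\le1/(1+\beta)$ and $\mathbb EY^2\ge1$. These yield (4.2). In particular the root lies in $[2/3,2]$, and Lemma 4.1 applies. Therefore
$$\lim_{\rho\to\infty}\operatorname{cov}(q_\infty)=\mathbb P\big(s\chi^2_d\le\sigma\chi^2_{d,1-\alpha}\big), \tag{4.4}$$
with $s\sim G$ independent of $\chi^2_d$.

Take logarithms in (4.4) and multiply by $\sqrt{d/2}$. The variable $\sqrt{d/2}\log(\chi^2_d/d)$ is asymptotically standard normal. The term $\sqrt d\log s=O_P(\sqrt{d/\nu})$ vanishes. By (4.2), $\sqrt{d/2}\log\sigma\to-\zeta/\sqrt2$. This proves (4.3).

(b) Here
$$\Psi(\sigma)=\frac{(1-\varepsilon)(1-\sigma)}{(\sigma+\beta)^{d/2+1}}-\frac{\varepsilon(\sigma-1/4)}{(\sigma+\beta/4)^{d/2+1}},$$
which is positive for $\sigma\le1/4$ and negative for $\sigma\ge1$. For $1/2\le\sigma<1$, the ratio of the first term to the second is at most $2\varepsilon^{-1}(1-3\beta/8)^{d/2+1}<1$. So all roots are below $1/2$. Apply Lemma 4.1 and use (4.4) along convergent subsequences. ∎

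For $\beta=1$, the threshold has a geometric explanation. The posterior concentrates near $|\theta|^2=d$, but the proposal posterior concentrates near $|\theta|^2=d/2$. APT fits the slope of $\log\pi$ at the smaller radius, which shrinks the variance by about $d/(2\nu)$. Credible regions tolerate a relative error of only $o(d^{-1/2})$.

### 4.2 Atomic APT

With $M\ge2$ atoms, the population loss at $x_o$ is
$$L_M(g;w)=\mathbb E\Big[-\log g(\theta_1)+\log\sum_{j=1}^Mg(\theta_j)\Big],$$
where $\theta_1\sim w\ell p/\langle w,\ell\rangle$ and $\theta_2,\dots,\theta_M\sim wp$ are independent. Take $\beta=1$. Let the first round return $q_1$, and let round $r\ge2$ return the exact minimizer of $L_M(\cdot\,;w_r)$.

**Theorem 4.3.** *Consider the Student posterior with $\nu/d\to\infty$ and $\nu=o(d^{3/2})$. For all sufficiently large $d$, all $M\ge2$ and all $\rho^2\ge Kd$, the estimate $q_r$ of round $r$ has parameters $(0,I/\sigma_r)$ with*
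$$\limsup_{r\to\infty}\sigma_r\le\frac\nu{\nu+d/10}.$$
*Consequently $\limsup_r\operatorname{cov}(q_r)\to0$ as $d\to\infty$, uniformly in $M$ and $\rho$.*

The proof, in Appendix C, does not assume that the atomic rounds converge.

## 5 Concluding remarks

Under our assumptions, pooling makes the rounds of APT stable, and the proposal rule determines the divergence for which their limits are stationary. Standard APT starts at a KL projection and approaches Cauchy–Schwarz stationary points. The resulting error persists with unbiased gradients and unlimited simulations. In the Student example with $\nu\gg d$, tempering restores the coverage exactly when $\beta=o(\nu/d^{3/2})$. The importance-weighted loss of [4] avoids this change of target, since its population minimizer does not depend on the proposal.

The results have several limitations. Our constants are not uniform in the dimension, and Theorem 3.1(i) gives only a logarithmic rate for the averaged gap. We verified the condition on $e_r$ for a locally constant network; a fixed network shared across observations need not satisfy it. Nonlinear families such as normalizing flows are covered only when Assumptions 2.1 and 2.2 hold. Whether the rounds converge for a fixed number of atoms remains open.

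## Appendix A. Proof for Lemma 2.3

Fix $w\in\mathcal W$, and write $L(f)=L(f;w)$ and $f^w=wf/\langle w,f\rangle$. Let $g'$ minimize $L$ on the compact set $\mathcal G$. All constants below are uniform in $w$.

If $0\le f,f'\le B$ and $\langle f,1\rangle=\langle f',1\rangle=1$, then
$$\big\|\sqrt{f^w}-\sqrt{f'^{\,w}}\big\|^2\ge c_0\|f-f'\|^2 .$$
Indeed, $f^w\le B^5$, and $f$ is recovered from $f^w$ by the Lipschitz operation of dividing by $w$ and normalizing. Hence
$$L(g)+L(g')-2L\big(\sqrt{gg'}\big)=-2\log\big\langle\sqrt{g^w},\sqrt{g'^{\,w}}\big\rangle\ge c_0\|g-g'\|^2. \tag{A.1}$$

**Case (a).** Here $L(\sqrt{gg'})\ge L(g')$, so (A.1) gives the claim.

**Case (b).** Put $v=t(g,w)g$ and $v'=t(g',w)g'$. By (3.1), $v'$ minimizes $P(\cdot\,;w)$ over the convex cone generated by $\mathcal G$. On the segment from $v'$ to $v$, the second derivative of the integrand of $P$ is at least $B^{-13}$. Thus
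$$\langle w,\ell\rangle\big(L(g)-L(g')\big)=P(v;w)-P(v';w)\ge c\|v-v'\|^2\ge c'\|g-g'\|^2.$$

**Case (c).** Let $\delta=\min_{\mathcal G}\|g-\ell\|$. The difference $L(g)-L(\ell)$ is the KL divergence from $\ell^wp$ to $g^wp$. Its standard Hellinger lower bound and chi-squared upper bound give
$$c_0\|g-\ell\|^2\le L(g)-L(\ell)\le C\|g-\ell\|^2. \tag{A.2}$$
In particular, $\|g'-\ell\|\le C\delta$.

Suppose first that $\|g-\ell\|\le\delta_1$, and let $g''$ be the member of $\mathcal G$ at the midpoint of the parameters of $g$ and $g'$. Then $\log g''=\log\sqrt{gg'}+z$ with $\|z\|_\infty\le C\|g-g'\|^2$. By Taylor's theorem,
$$L(g'')-L\big(\sqrt{gg'}\big)\le\big\langle(\sqrt{gg'})^w-\ell^w,z\big\rangle+\tfrac12\|z\|_\infty^2\le C(\delta_1+\delta)\|g-g'\|^2 .$$
Choose $\delta_1$ so that the last coefficient is at most $c_0/4$ whenever $\delta\le\delta_1$. Since $L(g'')\ge L(g')$, (A.1) gives $L(g)-L(g')\ge c_0\|g-g'\|^2/2$.

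If $\|g-\ell\|>\delta_1$ and $\delta/\delta_1$ is small enough, (A.2) gives
$$L(g)-L(g')\ge c_0\|g-\ell\|^2-C\delta^2\ge c_0\|g-g'\|^2/8. \qquad ∎$$

## Appendix B. Proof for Theorem 3.1(iii)

We adapt the finite-length argument of [16]. It uses the Łojasiewicz inequality: if $f$ is real analytic near $\eta^*$, there are $\vartheta\in[1/2,1)$ and $C$ such that $|f(\eta)-f(\eta^*)|^\vartheta\le C|\nabla f(\eta)|$ near $\eta^*$.

Regard $P$ and $\mathcal E$ as functions of $\eta=(\xi,t)$ through $v=tg_\xi$, and let $\eta_r$ correspond to $v_r$. Then $|\eta_{r+1}-\eta_r|\le C\delta_r\to0$. The sequence has an interior limit point $\eta^*$, and $\mathcal E(\eta_r)\to\mathcal E(\eta^*)$.

If $r$ is large and $\eta_r$ is in a small ball around $\eta^*$, then $\nabla P(\eta_r;w_r)=\nabla P(\eta_{r+1};w_{r+1})=0$. Therefore
$$|\nabla P(\eta_r;S(\hat g_r))|=(r+1)\,|\nabla P(\eta_r;w_{r+1})-\nabla P(\eta_{r+1};w_{r+1})|\le Cr\delta_r.$$
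Also $\nabla\mathcal E(\eta_r)=\langle v_r^\beta,1\rangle\nabla P(\eta_r;S(g_r))$. Hence $|\nabla\mathcal E(\eta_r)|\le Cu_r$, where $u_r=r\delta_r+r^{-a/2}$.

For a large constant $A$, put
$$H_r=\mathcal E(\eta_r)-\mathcal E(\eta^*)+A\sum_{k\ge r}k^{-1-a}.$$
By (3.4), $H_r-H_{r+1}\ge cu_r^2/r$ for large $r$, so $H_r$ eventually decreases to zero. Inside the ball, the Łojasiewicz inequality and $\vartheta\ge1/2$ give $H_r^\vartheta\le Cu_r$. By concavity,
$$H_r^{1-\vartheta}-H_{r+1}^{1-\vartheta}\ge(1-\vartheta)\frac{H_r-H_{r+1}}{H_r^\vartheta}\ge\frac{cu_r}r\ge c\delta_r .$$
So the path from $\eta_r$ up to and including its first exit from the ball has length at most $CH_r^{1-\vartheta}$. Start at a large $r$ with $\eta_r$ close enough to $\eta^*$. The path then never exits and has finite length. Thus $\eta_r$ converges, and so does $\hat g_r$. ∎

## Appendix C. Proof for Theorem 4.3

**Reduction to one variable.** The loss $L_M$ is strictly convex in $(h,\Lambda)$, because a nonconstant quadratic polynomial almost surely takes different values at $\theta_1$ and $\theta_2$. By induction and orthogonal invariance, every estimate has parameters $(0,I/\sigma_r)$.

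Let $\sigma=\limsup_r\sigma_r$, and suppose $\sigma>\nu/(\nu+d/10)$. Choose a subsequence along which $\sigma_r\to\sigma$ and the empirical law of $\sigma_1,\dots,\sigma_{r-1}$ converges weakly. The limiting law is supported on $[1/K,\sigma]$. Thus $w_r$ converges boundedly to some $w$, where $wp$ is a mixture of truncated centered Gaussians with variances at most $\sigma$. By continuity, $(0,I/\sigma)$ minimizes $L_M(\cdot\,;w)$.

Under $wp$, the variable $X=|\theta|^2/\sigma$ has density $f=f_dm$. Here $f_d$ is the $\chi^2_d$ density, and $m$ is nonincreasing on $[0,\infty)$ and positive on $[0,d]$. As functions of $X$, the estimate is proportional to $\gamma$ and the likelihood to $\gamma\varrho$, where
$$\gamma(x)=e^{-x/2},\qquad \varrho(x)=e^{x/2}\Big(1+\frac{\sigma x}\nu\Big)^{-(\nu+d)/2}.$$
We have
$$(\log\varrho)'(x)=\frac{\sigma(x-x_*)}{2(\nu+\sigma x)},\qquad x_*=\nu+d-\frac\nu\sigma>0.9d. \tag{C.1}$$
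So $\varrho$ decreases up to $x_*$ and increases afterwards.

**The derivative.** Let $Q(u)=\mathbb E[(u+\sum_{j=3}^M\gamma(X_j))^{-1}]$, with the $X_j$ independent with density $f$. Differentiate $L_M$ in the precision $1/\sigma$, holding $w$ fixed, and symmetrize over two atoms. The derivative is a positive multiple of
$$J=\iint_{y<x}f(x)f(y)\gamma(x)\gamma(y)\,Q\big(\gamma(x)+\gamma(y)\big)\big(\varrho(x)-\varrho(y)\big)(x-y)\,dx\,dy .$$
Write $J=J_+-J_-$ according to the sign of the integrand. The function $A(y)=\gamma(y)Q(\gamma(y))$ is positive and nonincreasing, and for $y<x$,
$$\tfrac12A(y)\le\gamma(y)\,Q\big(\gamma(x)+\gamma(y)\big)\le A(y).$$

**The positive part.** The integrand can be positive only when $x>x_*$. There, (C.1) gives $\varrho(x)\le\varrho(x_*)\exp\{\frac x2\min(1,Kx/\nu)\}$. Hence
$$J_+\le\varrho(x_*)\,m(0.9d)\,T\int fA,\qquad T=\int_{0.9d}^\infty xf_d(x)\gamma(x)\,e^{\frac x2\min(1,Kx/\nu)}\,dx .$$

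**The negative part.** Put $t=0.7d$ and keep only $y\le t$ and $x\in[t+1,t+2]$. For large $d$, (C.1) and $\nu\le d^{3/2}$ give
$$\varrho(y)-\varrho(x)\ge\varrho(t)-\varrho(t+1)\ge\varrho(x_*)\,d^{-2}.$$
Since $mA$ is nonincreasing, $\int_0^tfA\ge\mathbb P(\chi^2_d\le t)\int fA$. Therefore
$$J_-\ge\frac{\varrho(x_*)\,m(0.9d)}{2d^2}\,\mathbb P(\chi^2_d\le t)\Big(\int_{t+1}^{t+2}f_d\gamma\Big)\int fA .$$

**Comparison.** All factors depending on $M$, $\rho$, $\sigma$ or $w$ cancel in the ratio of these two bounds. By Stirling's formula, locally uniformly in $u>0$,
$$f_d(ud)=\exp\big\{\tfrac d2(1+\log u-u)+o(d)\big\}.$$
In $T$, the last exponential factor is $e^{o(d)}$ on $[0.9d,4d]$, because $d/\nu\to0$. Beyond $4d$ the integrand is at most $xf_d(x)$, which contributes at most $e^{-0.8d+o(d)}$. Thus
$$\tfrac2d\log T\le1+\log0.9-1.8+o(1)<-0.90+o(1),$$
whereas
$$\tfrac2d\log\Big[\mathbb P(\chi^2_d\le t)\int_{t+1}^{t+2}f_d\gamma\Big]\ge2+2\log0.7-2.1+o(1)>-0.82+o(1).$$
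So $J<0$ for all large $d$, uniformly in $M$ and $\rho$. Since $1/\sigma<1+d/(10\nu)<K$, we can increase the precision and lower the loss. This contradicts minimality and proves the bound on $\limsup_r\sigma_r$.

**Coverage.** The credible region of $q_r$ is a centered ball with squared radius at most $\sigma_r\chi^2_{d,1-\alpha}$. Also $\pi_G(|\theta|^2\le Kd)\to1$. Therefore
$$\limsup_r\operatorname{cov}(q_r)\le(1+o(1))\,\mathbb P\Big(s\chi^2_d\le\frac{\nu\,\chi^2_{d,1-\alpha}}{\nu+d/10}\Big).$$
This tends to zero by the argument following (4.4), since $d^{3/2}/\nu\to\infty$. ∎
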